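# Minimax Rates for the Sum of the False Discovery and Nondiscovery Rates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Scott, Bellala and Willett studied learning a classifier so as to minimize a weighted sum of its false discovery rate (FDR) and false nondiscovery rate (FNDR). For a class of VC dimension $d$ and $n$ observations, uniform deviation bounds give an excess error of order $\sqrt{d/n}$. We show that the minimax rate is $(d/n)^{2/3}+n^{-1/2}$. The classifiers we compete with must improve on guessing and make each decision with non-negligible probability, and we find the sharp dependence on both quantities. No noise condition is imposed, and the class need not contain a globally optimal classifier. In contrast, the rate $\sqrt{d/n}$ cannot be improved in general if the output must belong to the class, or if FDR is constrained.

## 1. Introduction

The user of a screening test wants to know how often a positive result is wrong, and how often a negative result is wrong. These probabilities are the false discovery rate and the false nondiscovery rate. Scott, Bellala and Willett [13] analyzed them as performance measures for learning from labeled data. They proved uniform deviation bounds and obtained a consistent rule for the criterion FNDR $+\,\lambda\,$FDR of Storey [15].

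This criterion appears to be at least as hard to learn as the probability of error. Its empirical version involves ratios of random counts. Its minimizers solve a cost-sensitive classification problem, but the cost depends on the unknown distribution [13, Section 1.3].

We ask whether it can nevertheless be *easier*, and find that it is. Reaching excess probability of error $\epsilon$ with confidence $1-\delta$ takes on the order of $(d+\log(1/\delta))/\epsilon^2$ observations. For the sum of FNDR and FDR, with the parameters $\lambda,q,g$ defined below held fixed, the order is

$$\frac{d}{\epsilon^{3/2}}+\frac{\log(1/\delta)}{\epsilon^{2}}$$

for every class of VC dimension $d\ge4$. In particular, once $n$ is of order $d^4$, the minimax excess error no longer depends on the class, up to constant factors.

### 1.1. *Notation*

Let $Z=(X,Y)$ take values in $\mathcal X\times\{0,1\}$, and let $Z_1,\dots,Z_n$ be independent copies. Put $\pi:=\mathbf P(Y=1)$ and $\eta(x):=\mathbf P(Y=1\mid X=x)$. For a classifier $h:\mathcal X\to\{0,1\}$, set

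$$\mathcal R_D(h):=\mathbf P(Y=0\mid h(X)=1),\qquad \mathcal R_{ND}(h):=\mathbf P(Y=1\mid h(X)=0).$$

As in [13], each is infinite when its conditioning event is null. For $\lambda>0$, let $\Lambda:=\max\{\lambda,1/\lambda\}$ and

$$\mathcal E_\lambda(h):=\mathcal R_{ND}(h)+\lambda\mathcal R_D(h),\qquad G(h):=\pi+\lambda(1-\pi)-\mathcal E_\lambda(h).$$

The *gain* $G(h)\le\Lambda$ is the improvement over a guess that is independent of $Y$.

We write $P$ and $P_n$ for true and empirical means. For $u:\mathcal X\to[0,1]$, define

$$p(u):=Pu,\qquad \bar p(u):=\min\{p(u),1-p(u)\},\qquad L_c(u):=\mathbf E[u(X)(Y-c)].$$

Maximizing $L_c$ is cost-sensitive classification with threshold $c$.

Throughout, $\mathcal H$ is a pointwise measurable class of classifiers with VC dimension $1\le d<\infty$. The letter $C$ denotes absolute constants, and $K$ denotes constants depending only on $\lambda$. Unless numbered, they may change from line to line.

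### 1.2. *Related Work*

The bounds of [13] apply to countable classes. Balsubramani et al. [2] bound empirical conditional probabilities uniformly over VC classes, and Vemuri and Srebro [18] treat whole predictive value curves. Against classifiers with $\bar p(h)\ge q$, such bounds give at best an excess of order $\sqrt{d/(nq)}$. We know of no better earlier guarantee for $\mathcal E_\lambda$ without noise conditions. Faster rates for other functions of the confusion matrix have been derived under assumed margin conditions [7, 14, 19].

For the probability of error, the exponent $2/3$ arises when the Bayes classifier is in the class and Tsybakov's margin condition holds with exponent one [12, 16]. Hanneke, Wang and Xu [8] recently removed the logarithmic factor from that bound by isolating regions of high noise. Our Lemma 2 serves a similar purpose, but neither assumption is available to us.

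The idea of profiting from disagreement among nearly optimal predictors comes from aggregation under squared loss [1, 11]. The closest precedent is due to Bousquet and Zhivotovskiy [5], who use it to obtain fast rates when a classifier may abstain at a discount. Our classifier never abstains, and it is judged by the same criterion as its competitors. We also use localization [3, 10] and the defensive forecasting method of Chernov and Vovk [6].

### 1.3. *Comparison with Cost-Sensitive Learning*

The following informal calculation explains the exponent. Suppose that $h$ and $h'$ are equally good, have the same discovery probability, and disagree with probability $\Delta$. The error in comparing such pairs on the data is about $\sqrt{d\Delta/n}$.

The confusion matrices of the union and intersection of $h$ and $h'$ average to that of $h$. A cost-sensitive risk is linear, so neither need be an improvement. The level curves of $\mathcal E_\lambda$ are curved, however, and one of the two improves on $h$ by order $\Delta^2$. The net loss is therefore about $\sqrt{d\Delta/n}-\Delta^2$, which is at most of order $(d/n)^{2/3}$.

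Nested classifiers produce no new unions or intersections. Choosing among them is a one-dimensional problem, which costs $n^{-1/2}$.

### 1.4. *Overview*

Section 2 describes the curvature of $\mathcal E_\lambda$, and Section 3 develops two deviation bounds. Section 4 presents the learning rule and its guarantee. Section 5 proves a matching lower bound and treats proper and FDR-constrained learning. Section 6 concludes.

## 2. Curvature of the Performance Measure

If $0<p=p(h)<1$, then $\mathcal R_D(h)=1-\pi-L_\pi(h)/p$ and $\mathcal R_{ND}(h)=\pi-L_\pi(h)/(1-p)$. Hence

$$G(h)=\frac{L_\pi(h)}{w(p(h))},\qquad w(p):=\frac{p(1-p)}{p+\lambda(1-p)}.$$

We have $w(0)=w(1)=0$, $w'(0)=1/\lambda$, $w'(1)=-1$ and $w''(p)=-2\lambda/(p+\lambda(1-p))^3$. Consequently,

$$|w'|\le\Lambda,\qquad \Lambda^{-2}\le-\tfrac12w''\le\Lambda^2,\qquad \frac{\bar p(u)}{2\Lambda}\le w(p(u))\le\Lambda\bar p(u).\tag{1}$$

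To compare a gain with a level $g$, define

$$\psi_g(p):=\pi p+gw(p),\qquad F_g(u):=P(uY)-\psi_g(p(u)).$$

For $g\ge0$, the functional $F_g$ is convex. It vanishes on almost surely constant classifiers. On all other classifiers,

$$F_g(h)=(G(h)-g)\,w(p(h)).\tag{2}$$

**Lemma 1.** *Let $g>0$, let $h$ be a classifier, and put $c=\psi_g'(p(h))$. For every $u:\mathcal X\to[0,1]$, with $\Delta=p(u)-p(h)$,*

$$\Lambda^{-2}g\Delta^2\le[F_g(u)-F_g(h)]-[L_c(u)-L_c(h)]\le\Lambda^2g\Delta^2 .$$

*If $g\le G(h)$, then $0\le c\le1$.*

*Proof.* The middle expression equals $\psi_g(p(h))+c\Delta-\psi_g(p(u))$, so the first claim follows from Taylor's theorem and (1). For the second, put $p=p(h)$. Concavity gives $-w(p)/(1-p)\le w'(p)\le w(p)/p$. Since $gw(p)\le L_\pi(h)$, we obtain $\mathcal R_{ND}(h)\le c\le1-\mathcal R_D(h)$. $\square$

As a first consequence, the unknown cost selected by $\mathcal E_\lambda$ always satisfies a margin condition.

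**Proposition 1.** *Suppose $h^*$ minimizes $\mathcal E_\lambda$ over all classifiers and $g:=G(h^*)>0$. Let $c=\psi_g'(p(h^*))$. Then $h^*=\mathbf 1_{\{\eta>c\}}$ almost surely, and*

$$\mathbf P(|\eta(X)-c|\le t)\le2\Lambda^2t/g\qquad\text{for all }t\ge0.$$

*Proof.* Every classifier $f$ has $F_g(f)\le0=F_g(h^*)$. By Lemma 1,

$$L_c(h^*)-L_c(f)\ge\Lambda^{-2}g\,(p(f)-p(h^*))^2.$$

Thus $h^*$ maximizes $L_c$. For $j\in\{0,1\}$, let $f$ be $h^*$ with its decision reversed on $\{|\eta-c|\le t,\ h^*=j\}$, and let $a$ be the probability of this set. Then $ta\ge\Lambda^{-2}ga^2$, so $a\le\Lambda^2t/g$. Summing over $j$ proves the bound. The case $t=0$ shows that the maximizer of $L_c$ is almost surely unique. $\square$

The best member of $\mathcal H$ may be far from $h^*$, and nearly optimal classifiers may be far from each other. We therefore work directly with Lemma 1 in what follows.

## 3. Deviation Bounds

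Let $\widehat{\mathfrak R}(\mathcal F):=\mathbf E_\varepsilon\sup_{f\in\mathcal F}n^{-1}\sum_i\varepsilon_if(Z_i)$, where the $\varepsilon_i$ are independent random signs. Let $N(\mathcal F,Q,a)$ be the covering number at radius $a$ in $L_1(Q)$, with centers in $\mathcal F$. We use three standard facts.

**(A)** [3, Theorem 2.1] If $|f|\le1$ and $Pf^2\le v$ for all $f\in\mathcal F$, then with probability at least $1-4e^{-\ell}$,

$$\sup_{f\in\mathcal F}|(P_n-P)f|\le C\big(\widehat{\mathfrak R}(\mathcal F)+\sqrt{v\ell/n}+\ell/n\big).$$

The same holds with $\widehat{\mathfrak R}(\mathcal F)$ replaced by its expectation.

**(B)** (Contraction and chaining [4].) Applying 1-Lipschitz maps, which may depend on $i$, to the values $f(Z_i)$ does not increase $\widehat{\mathfrak R}$. For $[0,1]$-valued functions,

$$\widehat{\mathfrak R}(\mathcal F)\le\frac{C}{\sqrt n}\int_0^1\sqrt{\log N(\mathcal F,P_n,s^2)}\,ds.$$

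**(C)** (Haussler [9].) If $\mathcal V\subseteq\mathcal H$, then $N(\mathcal V,Q,a)\le(C/a)^d$ for all $Q$ and $0<a\le1$. With (B), this gives $\widehat{\mathfrak R}(\mathcal H)\le C\sqrt{d/n}$.

Write $\operatorname{dis}(h_1,\dots,h_k)$ for the indicator that $h_1,\dots,h_k$ do not all agree. The first bound concerns classes in which disagreement grows slowly with $k$.

**Lemma 2.** *Let $\emptyset\ne\mathcal V\subseteq\mathcal H$ and $\sigma>0$. Suppose that $P_n\operatorname{dis}(h_1,\dots,h_k)\le\sigma\sqrt k$ whenever $2\le k\le1/\sigma$ and $h_1,\dots,h_k\in\mathcal V$. Then $\widehat{\mathfrak R}(\mathcal V)\le C\sqrt{d\sigma/n}$.*

*Proof.* By (C) we may assume $\sigma\le1/2$. Then $\mathcal V$ has $L_1(P_n)$ diameter at most $2\sigma$. By (B), it suffices to show that

$$\log N(\mathcal V,P_n,a)\le3d\log(C\sigma/a)\qquad\text{for }0<a<2\sigma.\tag{3}$$

Put $k=\lceil(8\sigma/a)^2\rceil$. If $k>1/\sigma$, then $1/a\le128(\sigma/a)^3$, and (3) follows from (C).

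Otherwise, fix $h_1\in\mathcal V$. Given $h_1,\dots,h_i$, let $B_i=\bigcup_{j\le i}\{h_j\ne h_1\}$, and choose $h_{i+1}\in\mathcal V$ to maximize $P_n(\{h_{i+1}\ne h_1\}\setminus B_i)$. These maxima are nonincreasing, and the first $k-1$ of them sum to $P_n(B_k)\le\sigma\sqrt k$. Therefore

$$P_n(\{h\ne h_1\}\setminus B_k)\le2\sigma/\sqrt k\qquad\text{for all }h\in\mathcal V.$$

By (C), at most $(Ck)^d$ members cover $\mathcal V$ at radius $1/k$ under $P_n(\cdot\mid B_k)$. (If $P_n(B_k)=0$, take a single member.) Under $P_n$, this cover has radius at most $\sigma/\sqrt k+4\sigma/\sqrt k\le a$, which proves (3). $\square$

The second bound concerns a *chain*, meaning a finite, pointwise totally ordered set of $[0,1]$-valued functions. Let

$$\widehat F_g(u):=P_n(uY)-(P_nY)(P_nu)-gw(P_nu).$$

For a chain $\mathcal U$ and $\gamma>0$, define

$$\operatorname{sel}_\gamma(\mathcal U):=\underset{u\in\mathcal U}{\arg\max}\ \frac{\widehat F_0(u)-2\gamma}{w(P_nu)},$$

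where the ratio is $-\infty$ if its denominator is zero.

**Lemma 3.** *There is a constant $K_1$ with the following property. Let $\mathcal U$ be a chain, let $\ell\ge1$, and suppose $\tau:=K_1\ell/(n\gamma)\le1$. With probability at least $1-40e^{-\ell}$, for all $g\in[\tau,\Lambda]$,*

$$\max_{u\in\mathcal U}F_g(u)\ge3\gamma\quad\Longrightarrow\quad F_{g-2\tau}(\operatorname{sel}_\gamma(\mathcal U))\ge\gamma.$$

*Proof.* Consider first a chain of functions of $Z$ whose means are at most $v$. Let $\hat v$ be the empirical mean of its largest member. Distances in $L_1(P_n)$ are differences of empirical means. Hence the covering number at radius $a$ is at most $1+\hat v/a$, and equals one for $a\ge\hat v$. By (B), $\mathbf E\widehat{\mathfrak R}\le C\,\mathbf E\sqrt{\hat v/n}\le C\sqrt{v/n}$.

Now take any chain and any $\theta\in(0,1]$. For each integer $j\ge0$, apply (A) with $2^j\ell$ in place of $\ell$ to the members with mean at most $v_j=2^j\ell/(n\theta^2)$. Their deviations are at most $C\theta v_j$. Thus, with probability at least $1-8e^{-\ell}$, every member satisfies

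$$|(P_n-P)f|\le C\big(\theta Pf+\ell/(n\theta)\big).\tag{4}$$

Apply (4) to the five chains $\{u\}$, $\{uY\}$, $\{1-u\}$, $\{(1-u)Y\}$ and $\{Y\}$, where $u$ ranges over $\mathcal U$. We have

$$\widehat F_0(u)-F_0(u)=(P_n-P)(uY)-(P_nY)(P_n-P)u-p(u)(P_nY-\pi),$$

and replacing $u$ by $1-u$ only changes the sign of the left side. So both $|\widehat F_0(u)-F_0(u)|$ and $|(P_n-P)u|$ are at most $C(\theta\bar p(u)+\ell/(n\theta))$. By (1), there is $K_0\ge1$ such that

$$|\widehat F_g(u)-F_g(u)|\le K_0\big(\theta w(p(u))+\ell/(n\theta)\big)\qquad(u\in\mathcal U,\ 0\le g\le\Lambda).$$

Take $K_1=K_0^2$ and $\theta=K_0\ell/(n\gamma)\le1$. The right side becomes $\gamma+\tau w(p(u))$.

If $F_g(u)\ge3\gamma$, it follows that $\widehat F_{g-\tau}(u)\ge2\gamma$. This forces $0<P_nu<1$, and the ratio defining $\operatorname{sel}_\gamma$ is at least $g-\tau$ at $u$. The selected $\hat u$ therefore also has $\widehat F_{g-\tau}(\hat u)\ge2\gamma$. A second use of the deviation bound gives $F_{g-2\tau}(\hat u)\ge\gamma$. $\square$

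## 4. A Rule with a Fast Rate

Fix $q\in(0,1/2]$, $\delta\in(0,1)$ and $n\ge8$. Form four disjoint blocks of $m=\lfloor n/4\rfloor$ observations, one for each step below. Within a step, $P_m$ and $\widehat L_c$ refer to its block. Let $\mathcal C=\{0,1/m,\dots,1\}$, and let $\mathcal T$ be the set of powers of two in $[1/m,8]$.

**Step 1: a list of votes.** For $c\in\mathcal C$ and $r\in\mathcal T$, put

$$\widehat{\mathcal H}_c(r):=\{h\in\mathcal H:\widehat L_c(h)\ge\max_{\mathcal H}\widehat L_c-r\}.$$

For each $c$, $r$ and $1\le k\le m$, choose $h_1,\dots,h_k\in\widehat{\mathcal H}_c(r)$, with repetition allowed, to maximize $P_m\operatorname{dis}(h_1,\dots,h_k)$. Add the $k$ votes $\mathbf 1_{\{h_1+\dots+h_k\ge j\}}$, $1\le j\le k$, to a list $\mathcal L$. Then $|\mathcal L|\le Cm^4$.

**Step 2: a chain.** This step is a form of defensive forecasting [6]. For each triple $e=(f,c,t)\in\mathcal L\times\mathcal C\times\mathcal T$ with $t\le1$, put $t_e=t$, $W_{e,0}=1$ and

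$$b_e(x,v):=f(x)-\frac{\bar v-c+t}{2t},$$

where $\bar v$ is the point of $[c-t,c+t]$ nearest to $v$. For $i=1,\dots,m$, let $s_i(x)$ be the smallest $v\in[-1,2]$ such that

$$\sum_eW_{e,i-1}\,t_e\,b_e(x,v)=0,\tag{5}$$

and then set

$$W_{e,i}:=W_{e,i-1}(1+t_e\xi_{e,i}/8),\qquad \xi_{e,i}:=b_e(X_i,s_i(X_i))\,(Y_i-s_i(X_i)).$$

The weights stay positive because $|\xi_{e,i}|\le2$. A root of (5) exists because the sum is continuous, nonnegative at $-1$ and nonpositive at $2$. Each $s_i$ takes finitely many values, so the functions

$$u_a(x):=\frac1m\sum_{i=1}^m\mathbf 1_{\{s_i(x)>a\}},\qquad -1\le a\le2,$$

form a chain $\mathcal U$.

**Step 3: selection.** Put $\ell=\log(160/\delta)$, $\gamma=\sqrt{q\ell/m}$ and $\hat u=\operatorname{sel}_{3\gamma}(\mathcal U)$.

**Step 4: rounding.** Output $\widehat h=\operatorname{sel}_\gamma(\{\mathbf 1_{\{\hat u>z\}}:0\le z<1\})$.

The output is a nonrandomized classifier, and is a Boolean combination of finitely many members of $\mathcal H$. For $G(h)>0$, define

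$$\phi(h):=K_2\left[\frac{1}{q\,G(h)^{1/3}}\left(\frac{d+\log(n/\delta)}{n}\right)^{2/3}+\sqrt{\frac{\log(2/\delta)}{nq}}\right].$$

**Theorem 1.** *There is a constant $K_2$ such that, for every distribution, with probability at least $1-\delta$,*

$$\mathcal E_\lambda(\widehat h)\le\mathcal E_\lambda(h)+\phi(h)$$

*for all $h\in\mathcal H$ with $\bar p(h)\ge q$, $G(h)>0$ and $\phi(h)\le G(h)$.*

The last condition excludes only bounds that are worse than guessing. The condition $\bar p(h)\ge q$ plays the role of the truncation in [13, Section 4], and it restricts only the competitor $h$. The rule does not need to know $G(h)$.

*Proof.* Let $\beta=(d+\log(n/\delta))/m$. The first two steps are analyzed through the inequality

$$L_c(u)+\kappa\,(p(u)-p(h))^2\ge L_c(h)-C\beta^{2/3}\kappa^{-1/3}.\tag{6}$$

Since $|L_c(u)-L_c(h)|\le1$ for $c\in[0,1]$, we may assume $\beta^2\le\kappa$ whenever we prove (6).

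**Lemma 4.** *With probability at least $1-\delta/4$, for all $h\in\mathcal H$, $c\in\mathcal C$ and $\kappa\in(0,1]$, some $u\in\mathcal L$ satisfies (6).*

*Proof.* We may assume $\beta\le1$. Let $L_c^*=\sup_{\mathcal H}L_c$ and $\mathcal H_c(r)=\{h\in\mathcal H:L_c(h)\ge L^*_c-r\}$. Let $v_c(r)$ be the $L_1(P)$ diameter of this set, and put

$$\omega_c(r):=\sup_{h',h''\in\mathcal H_c(r)}\big|(\widehat L_c-L_c)(h')-(\widehat L_c-L_c)(h'')\big|.$$

The function $\operatorname{dis}(h_1,\dots,h_k)$ is the image of $\sum_ih_i$ under the 1-Lipschitz map $s\mapsto\min\{s,k-s,1\}$. So these functions have Rademacher average at most $k\widehat{\mathfrak R}(\mathcal H)$. By (A)–(C) and a union bound, with probability at least $1-\delta/4$,

$$|(P_m-P)\operatorname{dis}(h_1,\dots,h_k)|\le Ck\sqrt\beta,\tag{7}$$

$$\omega_c(r)\le C\big(\widehat{\mathfrak R}(\mathcal H_c(r))+\sqrt{v_c(r)\beta}+\beta\big)\tag{8}$$

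for all $k\le m$, $h_i\in\mathcal H$, $c\in\mathcal C$ and $r\in\mathcal T$. Work on this event, fix $h,c,\kappa$, and drop the subscript $c$. There is nothing to prove unless

$$L(f)+\kappa(p(f)-p(h))^2<L^*\qquad\text{for all }f\in\mathcal L.\tag{9}$$

Put $r_0=A\beta^{2/3}\kappa^{-1/3}\ge1/m$, where the absolute constant $A\ge1$ is chosen below. We may assume $r_0\le1$.

We claim that $\omega(r)\le r/4$ for every power of two $r\ge r_0$. This holds for $r\ge8$ because $\omega\le2$. Proceeding downward, let $r_0\le r\le4$ and assume the claim for all powers of two from $2r$ on.

First we compare true and empirical near-maximizers. Write $\Gamma(h')=L^*-L(h')$. For $h'\in\mathcal H$ and $h''\in\mathcal H(r)$, the induction hypothesis at the least power of two not below $\max\{\Gamma(h'),2r\}$ gives

$$\big|(\widehat L-L)(h')-(\widehat L-L)(h'')\big|\le\tfrac12\max\{\Gamma(h'),r\}.$$

Taking $h'$ to maximize $\widehat L$ shows that $\max\widehat L-\widehat L(h'')\le3r/2$. Taking $h'\in\widehat{\mathcal H}(2r)$ and letting $\Gamma(h'')\to0$ shows that $\Gamma(h')\le4r$. Thus

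$$\mathcal H(r)\subseteq\widehat{\mathcal H}(2r)\subseteq\mathcal H(4r).\tag{10}$$

Next we bound their disagreement. Put $\sigma=\sqrt{r/\kappa}\ge\beta^{1/3}$, and let $2\le k\le1/\sigma$, so that $k\le m$. Consider the tuple chosen for $(c,2r,k)$ and its votes $f_1\ge\dots\ge f_k$. They satisfy $\sum_jf_j=\sum_ih_i$ and $f_1-f_k=\operatorname{dis}(h_1,\dots,h_k)$. Average (9) over the votes, keeping only the squared terms of $f_1$ and $f_k$. By (10),

$$L^*-4r+\frac{\kappa}{2k}\big(P\operatorname{dis}(h_1,\dots,h_k)\big)^2<L^*.$$

Together with (7), this yields

$$P_m\operatorname{dis}(h_1,\dots,h_k)\le\sigma\sqrt{8k}+Ck\sigma^{3/2}\le C_1\sigma\sqrt k$$

for an absolute constant $C_1\ge1$. The tuple was chosen to maximize the left side, so by (10) the bound holds for every $k$-tuple in $\mathcal H(r)$.

Lemma 2, applied with $C_1\sigma$, now gives $\widehat{\mathfrak R}(\mathcal H(r))\le C\sqrt{\sigma\beta}$. Moreover $v(r)\le C\sigma$. This follows from the case $k=2$ and (7) if $\sigma\le1/2$, and is trivial otherwise. Since $\beta\le\sigma$, (8) gives

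$$\omega(r)\le C_2\sqrt{\sigma\beta}=C_2\,r^{1/4}\kappa^{-1/4}\beta^{1/2}\le C_2A^{-3/4}r,$$

where $C_2$ does not depend on $A$. Choosing $A$ with $A^{3/4}\ge4C_2$ completes the induction.

Finally, let $r$ be the least power of two not below $r_0$. By (10), the member of $\mathcal L$ chosen for $(c,2r,1)$ has $L\ge L^*-8r_0$, which implies (6). $\square$

**Lemma 5.** *Given $\mathcal L$, with probability at least $1-\delta/4$, for all $h\in\mathcal L$, $c\in\mathcal C$ and $\kappa\in(0,1]$, some $u\in\mathcal U$ satisfies (6).*

*Proof.* Let $M\le Cm^6$ be the number of triples. By (5), the total weight never changes, so $W_{e,m}\le M$ for every $e$.

Fix $e=(h,c,t)$. Write $b_i=b_e(X_i,s_i(X_i))$ and $A_i=\mathbf E_{i-1}[\xi_{e,i}-tb_i^2]$, where $\mathbf E_{i-1}$ conditions on the earlier observations. We have $|\xi_{e,i}|\le2|b_i|$, and $1/(1+z)\le1-z+2z^2$ for $z\ge-1/2$. Therefore

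$$\mathbf E_{i-1}\big[(1+t\xi_{e,i}/8)^{-1}\big]\le1-tA_i/8\le \exp(-tA_i/8).$$

It follows that $\exp(t\sum_iA_i/8)/W_{e,m}$ has mean at most one. By Markov's inequality and a union bound, with probability at least $1-\delta/4$, every triple satisfies

$$\frac1m\sum_{i=1}^mA_i\le\frac{8\log(4M^2/\delta)}{mt}\le\frac{C\beta}{t}.$$

For $b=b_e(x,v)$, direct integration in the two cases $h(x)=0$ and $h(x)=1$ shows that

$$\frac1{2t}\int_{c-t}^{c+t}\big(h(x)-\mathbf 1_{\{v>a\}}\big)(y-a)\,da=b(y-\bar v)-tb^2\le b(y-v)-tb^2.$$

The inequality holds because $b\le0$ when $v>\bar v$, and $b\ge0$ when $v<\bar v$. Substitute $(x,y,v)=(X_i,Y_i,s_i(X_i))$, apply $\mathbf E_{i-1}$, and average over $i$. This gives

$$\frac1{2t}\int_{c-t}^{c+t}[L_a(h)-L_a(u_a)]\,da\le\frac{C\beta}t.$$

Choose $a$ at which the integrand is at most $C\beta/t$, and put $\Delta=p(u_a)-p(h)$. Then

$$L_c(u_a)-L_c(h)+\kappa\Delta^2\ge-\frac{C\beta}t-t|\Delta|+\kappa\Delta^2\ge-\frac{C\beta}{t}-\frac{t^2}{4\kappa}.$$

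Since $\beta^2\le\kappa\le1$, the number $(\kappa\beta)^{1/3}$ lies in $[1/m,1]$. Taking $t$ to be the least power of two not below it proves (6). $\square$

We return to the theorem. Fix $h$ as in its statement, and write $G=G(h)$ and $\kappa=G/(2\Lambda^2)\le1$. Let $\rho$ be $1/m$ plus the larger of the error terms in Lemmas 4 and 5, so that $\rho\le C\beta^{2/3}\kappa^{-1/3}$. Set

$$g:=G-\frac{2\rho+9\gamma}{w(p(h))},\qquad \tau:=\frac{K_1\ell}{m\gamma}=K_1\sqrt{\frac{\ell}{mq}}.$$

Because $w(p(h))\ge q/(2\Lambda)$, a sufficiently large $K_2$ ensures that

$$G-g+3\tau\le\frac{\phi(h)}{2\Lambda}\le\tfrac12\min\{G,1\}.\tag{11}$$

In particular, $g-3\tau\ge G/2$, $\kappa\le\Lambda^{-2}g$ and $\tau\le1$. Lemma 3 thus applies to Steps 3 and 4, conditionally on the earlier blocks. Its two events and those of Lemmas 4 and 5 do not depend on $h$, and they hold together with probability at least $1-\delta$.

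By (2), $F_g(h)=2\rho+9\gamma$. By Lemma 1, the slope $\psi_g'(p(h))$ lies in $[0,1]$. Rounding it to $\mathcal C$ changes any difference $L_c(u)-L_c(h)$ by at most $1/m$. Lemmas 1 and 4 therefore give $f\in\mathcal L$ with $F_g(f)\ge\rho+9\gamma$.

In particular $G(f)>g$, so the same argument applies at the slope $\psi'_g(p(f))$. Lemmas 1 and 5 give $u\in\mathcal U$ with $F_g(u)\ge9\gamma$.

Lemma 3, with $3\gamma$ and $\tau/3$, now yields $F_{g-\tau}(\hat u)\ge F_{g-2\tau/3}(\hat u)\ge3\gamma$. Since $\hat u=\int_0^1\mathbf 1_{\{\hat u>z\}}\,dz$ and $F_{g-\tau}$ is convex, some level set of $\hat u$ also has $F_{g-\tau}\ge3\gamma$. A second application of Lemma 3 gives $F_{g-3\tau}(\widehat h)\ge\gamma>0$. Hence $0<p(\widehat h)<1$, and by (2) and (11),

$$G(\widehat h)>g-3\tau\ge G(h)-\phi(h).\qquad\square$$

The result also covers the setting of [13], where a countable class carries codelengths with $\sum_h2^{-[\![h]\!]}\le1$. Run Step 1 on each nonempty class $\{h:[\![h]\!]\le j\}$, $1\le j\le n$, and pool the lists. The $j$th class has VC dimension at most $j$, and the extra union bound is absorbed by $\log(n/\delta)$. Theorem 1 then holds with $[\![h]\!]$ in place of $d$. (For large $K_2$, codelengths above $n$ are excluded by the condition $\phi(h)\le G(h)$.)

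## 5. Lower Bounds

Let $\mathcal P(q,g)$ be the set of distributions under which some $h\in\mathcal H$ has $\bar p(h)\ge q$ and $G(h)\ge g$. The *excess* of a classifier $f$ is

$$\mathcal E_\lambda(f)-\inf\{\mathcal E_\lambda(h):h\in\mathcal H,\ \bar p(h)\ge q\}.$$

Let $\epsilon_n^*$ be the infimum of those $\epsilon$ for which some learning rule has excess at most $\epsilon$, with probability at least $1-\delta$, under every distribution in $\mathcal P(q,g)$. The rule may output any classifier. Put

$$r_n:=\frac{1}{q\,g^{1/3}}\left(\frac dn\right)^{2/3}+\sqrt{\frac{\log(1/\delta)}{nq}}.$$

**Theorem 2.** *Let $\mathcal H$ be any class of VC dimension $d\ge4$. Let $0<q\le1/3$, $0<g\le1/(8\Lambda)$ and $0<\delta\le1/8$. If $ng^2q^3\ge d+\log(1/\delta)$, then $\epsilon_n^*\ge r_n/K$.*

*Proof.* We use Assouad's method and a two-point test [17]. Recall that the Kullback–Leibler divergence between Bernoulli laws with parameters $a,b\in[1/4,3/4]$ is at most $\frac{16}3(a-b)^2$.

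A *cube* is a family of distributions $\mathbf P_\nu$, $\nu\in\{\pm1\}^k$, supported on two points $x_+,x_-$ and on $2k$ paired points $x_{i,j}$, where $1\le i\le k$ and $j=\pm1$. Each paired point has mass $\mu/k$, and

$$\eta(x_{i,j})=c+j\nu_it\in[1/4,3/4].$$

The masses and values of $\eta$ at $x_\pm$ do not depend on $\nu$. Let $h_\nu$ be the indicator of $\{x_+,x_{1,\nu_1},\dots,x_{k,\nu_k}\}$. Let $D_\nu(f)\le2\mu$ be the mass of the paired points at which $f\ne h_\nu$.

**Lemma 6.** *If $n\mu t^2\le k/100$, then for every rule $\widehat h$ there is a $\nu$ with $\mathbf P_\nu(D_\nu(\widehat h)\ge\mu/4)\ge1/7$.*

*Proof.* If two sign vectors differ in one coordinate, the divergence between the laws of the samples is at most $n(2\mu/k)\frac{16}3(2t)^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. For uniformly random $\nu$, the rule therefore differs from $h_\nu$ at each paired point with probability at least $1/4$. So $\mathbf E_\nu D_\nu(\widehat h)\ge\mu/2$ for some $\nu$, and the claim follows from $D_\nu\le2\mu$. $\square$

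Both constructions below have $\pi=1/2$. Write $\psi=\psi_g$, $F=F_g$ and $\kappa=g/\Lambda^2$. By (1), $\psi'$ takes values in $[3/8,5/8]$ and $\psi''\le-2\kappa$.

*The first term.* Given $\mu\le q/8$ and $t\le1/8$, build a cube with $c=\psi'(q)$ and with masses $q-\mu$ and $1-q-\mu$ at $x_+$ and $x_-$. Determine $\eta(x_\pm)$ by

$$P(h_\nu Y)=\psi(q),\qquad P((1-h_\nu)Y)=\psi(1)-\psi(q).\tag{12}$$

These values lie in $[0,1]$. Indeed, on each side of $h_\nu$ the prescribed mean of $\eta$ is in $[3/8,5/8]$, and the paired points carry at most one eighth of the mass. We have $p(h_\nu)=q$ and $G(h_\nu)=g$.

Now take

$$k=\left\lfloor\frac{d-2}2\right\rfloor\ge\frac d5,\qquad \mu=\frac1{32\Lambda^4}\left(\frac{k}{ng^2}\right)^{1/3},\qquad t=4\Lambda^2g\mu.$$

Then $\mu\le q/(32\Lambda^4)$, $t\le\kappa q/8$ and $n\mu t^2\le k/100$. Place the cube on a shattered set, so that each $h_\nu$ agrees there with a member of $\mathcal H$.

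Let $f$ satisfy $D:=D_\nu(f)\ge\mu/4$, and put $p=p(f)$. If $f$ is constant on the support, its excess is infinite. Otherwise there are four cases.

1. If $f(x_+)=1$ and $f(x_-)=0$, Lemma 1 gives $F(f)\le-tD+\Lambda^2gD^2\le-tD/2\le-\Lambda^2g\mu^2/2$. Also $w(p)\le2\Lambda q$.
2. If $f(x_+)=f(x_-)=0$, then $p\le q/2$ and $\psi(p)\ge p\psi'(p)\ge p(c+\kappa q)$. Since $P(fY)\le p(c+t)$, we get $F(f)\le-p\kappa q/2$. Also $w(p)\le\Lambda p$.
3. If $f(x_+)=f(x_-)=1$, then $p\ge3q/2$, and $F(f)=\psi(1)-\psi(p)-P((1-f)Y)\le(1-p)(\psi'(p)-c+t)\le-(1-p)\kappa q/2$. Also $w(p)\le\Lambda(1-p)$.
4. If $f(x_+)=0$ and $f(x_-)=1$, then $-L_\pi(f)=L_\pi(1-f)\ge gw(q)-2\mu(\Lambda g+t)\ge0$. Hence $G(f)\le0$.

By (2) and $\mu\le q$, every case gives $g-G(f)\ge g\mu^2/(Kq)$. By Lemma 6, under some $\mathbf P_\nu$ the excess is at least $(d/n)^{2/3}/(Kqg^{1/3})$ with probability at least $1/7>\delta$.

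*The second term.* Give three shattered points $x_1,x_2,x_3$ the masses $q,q,1-2q$, and identify them with consecutive intervals of $[0,1]$ of these lengths. Initially, let $\eta(x_i)$ be the average of $\psi'$ over the $i$th interval. These averages decrease by at least $2\kappa q$ at each step. Since $\psi'$ is decreasing, $F(u)\le0$ for every $[0,1]$-valued $u$. Equality holds for $h_1=\mathbf 1_{\{x_1\}}$ and $h_2=\mathbf 1_{\{x_1,x_2\}}$.

Any other nonconstant classifier $f$ has $f(x_i)=0$ and $f(x_j)=1$ for some $i<j$. Moving mass $q$ of its discoveries from $x_j$ to $x_i$ raises $F$ by at least $2\kappa q^2$. Hence $F(f)\le-2\kappa q^2$.

Let $t=\Lambda^{-2}\sqrt{\log(1/\delta)/(128nq)}\le\kappa q$. Keeping the law of $X$ fixed, form $\mathbf P_1$ by moving probability $tq$ of the label 1 from $x_2$ to $x_3$. Form $\mathbf P_2$ by moving the same amount from $x_1$ to $x_2$. Under $\mathbf P_j$ we have $F(h_j)=0$, while $F(f)\le-tq$ for every other nonconstant $f$. All classifiers have $\bar p\le2q$, so any output that differs from $h_j$ on the support has excess at least $t/(2\Lambda)$.

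The divergence between the two sample laws is at most $32nqt^2\le\frac14\log(1/\delta)$. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12\delta^{1/4}>2\delta$. So the excess is at least $t/(2\Lambda)$ with probability greater than $\delta$ under one of the two distributions. Taking the larger of the two lower bounds completes the proof. $\square$

**Corollary 1.** *Under the assumptions of Theorem 2, there is a constant $K$ such that $ng^2q^3\ge K(d+\log(1/\delta)+\log^4n)$ implies*

$$r_n/K\le\epsilon_n^*\le Kr_n.$$

*Proof.* Put $N=ng^2q^3$, so that $r_n=gq\,[(d/N)^{2/3}+(\log(1/\delta)/N)^{1/2}]$. We have $(\log n/N)^{2/3}\le N^{-1/2}$ and $(\log(1/\delta)/N)^{2/3}\le(\log(1/\delta)/N)^{1/2}$. Thus $\phi(h)\le CK_2r_n$ whenever $G(h)\ge g$, and this is at most $g$ if $K$ is large. Theorems 1 and 2 give the result. $\square$

The term of $r_n$ involving $d$ is smaller than $\sqrt{d/(nq)}$ by the factor $(d/N)^{1/6}$. Solving $r_n=\epsilon$ for small $\epsilon$ gives the sample size stated in the introduction.

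### 5.1. *Proper Rules*

A rule is *proper* if its output belongs to $\mathcal H$. Penalized empirical minimization over $\mathcal H$ is an example. The next result shows that no choice of penalty attains the rate of Theorem 1 for all classes.

**Theorem 3.** *For each $d\ge1$ there is a class of $2^d$ classifiers with VC dimension $d$ and the following property. If $0<q\le1/3$, $0<g\le1/(8\Lambda)$ and $nq\ge d$, then every proper rule has excess at least*

$$\frac1{256\Lambda}\sqrt{\frac d{nq}}$$

*with probability at least $1/7$ under some distribution in $\mathcal P(q,g)$.*

*Proof.* Use the cube defined by (12) with $k=d$, $\mu=q/8$ and $t=\frac18\sqrt{d/(nq)}$, and let $\mathcal H=\{h_\nu\}$. Every $f\in\mathcal H$ has $p(f)=q$. Its excess under $\mathbf P_\nu$ is therefore exactly $tD_\nu(f)/w(q)$. Apply Lemma 6 and $w(q)\le\Lambda q$. $\square$

### 5.2. *A Constraint on FDR*

The other problem studied in [13] is to minimize FNDR subject to FDR $\le\alpha$, allowing a small violation of the constraint. For that problem, leaving the class does not remove the slow rate.

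**Theorem 4.** *Let $\mathcal H$ have VC dimension $d\ge4$, and let $n\ge d$. For every rule $\widehat h$ there are a distribution and an $h\in\mathcal H$, with $p(h)=1/2$ and $\mathcal R_D(h)=\mathcal R_{ND}(h)=1/3$, such that with probability at least $1/7$,*

$$\max\{\mathcal R_D(\widehat h),\mathcal R_{ND}(\widehat h)\}\ge\frac13+\frac1{64}\sqrt{\frac d{5n}}.$$

At $\alpha=1/3$, the rule thus either violates the constraint or misses the optimal FNDR by order $\sqrt{d/n}$.

*Proof.* Place a cube on a shattered set, with $k=\lfloor(d-2)/2\rfloor$, $\mu=1/4$, $c=1/2$ and $t=\frac18\sqrt{k/n}$. Give each of $x_\pm$ mass $1/4$, and let $\eta(x_\pm)=\frac12\pm(\frac13-t)$. Then $h_\nu$ is the Bayes classifier, and its FDR, FNDR and probability of error all equal $1/3$. Any $f$ has probability of error at least $1/3+2tD_\nu(f)$. For nonconstant $f$, this probability is a convex combination of $\mathcal R_D(f)$ and $\mathcal R_{ND}(f)$. For constant $f$, one of the two is infinite. Lemma 6 finishes the proof. $\square$

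## 6. Conclusion

The weighted sum of FDR and FNDR can be learned with a smaller dependence on the VC dimension than the probability of error. Its curvature forces a margin condition at a global optimum with positive gain, and within an arbitrary class it turns disagreement among good classifiers into a better classifier. By Theorems 3 and 4, the improvement requires both the freedom to leave the class and the freedom to trade one error rate against the other.

Two questions remain. Corollary 1 requires $ng^2q^3$ to be at least of order $d+\log(1/\delta)+\log^4n$, so it leaves open the minimax rate for very rare discoveries or very weak signals. Also, Step 1 searches over tuples of classifiers, and we make no claim of computational efficiency. It would be useful to know whether polynomially many calls to a cost-sensitive learner can attain the same rate.
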